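\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{Deciding membership and match-enumeration for \\ B-ESG grammars by cutting and repeating loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
B-ESG grammars describe context-free families of string diagrams. When they
introduced these grammars in 2015, Kissinger and Zamdzhiev proved that membership
up to wire-homeomorphism is decidable, and that match-enumeration is decidable if
the grammar is match-exhaustive. We give a short, self-contained proof of both
results, for the grammars as originally defined. In each case we bound the height
of a derivation tree directly. A tree that is too tall contains a loop that can be
cut out (for membership) or repeated in violation of match-exhaustiveness (for
matching). The proof uses no membership algorithm for the underlying graph
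grammar, no normal forms and no monadic second-order logic.
\end{abstract}

\section{Introduction}\label{sec:intro}

String diagrams depict morphisms of monoidal categories as nodes joined by
wires~\cite{JS}. A proof assistant such as Quantomatic~\cite{Quanto} can work with
them as \emph{string graphs}~\cite{DK}, in which a wire is a chain of vertices
whose length carries no meaning. Many useful equations come in infinite families,
and Kissinger and Zamdzhiev~\cite{KZ} introduced \emph{B-ESG grammars} to generate
such families. To use a grammar on a given diagram $H$, one needs to know whether
$H$ belongs to the family, and which members of the family occur inside $H$. The
central result of~\cite{KZ}, stated there as Theorems~2 and~3, answers both
questions. Membership is decidable for all B-ESG grammars, and match-enumeration
is decidable for those that are \emph{match-exhaustive}.

The original proof of the first statement shows that the generated graphs are
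well-formed and that their wires have bounded length. It then runs through the
subdivisions of $H$ and the possible encodings of each, and hands every candidate
to a membership algorithm for B-edNCE grammars~\cite{ER}. Productions that add no
terminal vertex, which can make derivations arbitrarily long, are left to that
algorithm. The proof of the second statement bounds in turn the wires, the
vertices and the derivations of a matching graph, starting from a bound on bare
wires whose computation is not described. Zamdzhiev later treated both problems
for a more general class of grammars, using monadic second-order
logic~\cite[Section~4.4]{Thesis}; see also~\cite{Framework}. We work with the
class of~\cite{KZ} and make no claim about the larger one.

We replace these reductions with one argument about derivation trees. Call the
part of a tree between two occurrences of a non-terminal label on a branch a
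\emph{loop}. The graph $H$ has room for only so many nodes and wires, so a tall
tree has a loop that uses none of this room. For membership we cut such a loop out
and get a shorter derivation. For matching we repeat it and contradict
match-exhaustiveness. Both problems are thus solved by the same algorithm: list
the derivations up to an explicit height and test their results. We never bound
the length of a decoded wire, undo a decoding, transform the grammar or compute
the bound on bare wires.

Cutting and repeating loops is the pumping technique of Bar-Hillel, Perles and
Shamir~\cite{BPS}, and counting only selected parts of the tree is in the spirit
of Ogden~\cite{Ogden}. Pumping lemmas for graph grammars appear
in~\cite{Kreowski,YY}, and the independence of non-terminals in boundary grammars
goes back to~\cite{RW}. Our count rests on two observations from~\cite{KZ}, which
we prove again: a wire never grows once it is created, and a matching places at
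most two non-bare wires on one wire.

Section~\ref{sec:prelims} recalls graph grammars and string graphs.
Section~\ref{sec:besg} recalls B-ESG grammars and proves the count and the two
theorems.

\section{Preliminaries}\label{sec:prelims}

Graphs are finite and directed, with vertex labels from a finite set $\Sigma$ and
edge labels from a finite set $\Gamma$. There are no self-loops, and parallel
edges have different labels. We write $|H|$ for the number of vertices of $H$. A
vertex is \emph{terminal} if its label lies in a fixed set
$\Delta\subseteq\Sigma$, and \emph{non-terminal} otherwise.

\subsection{B-edNCE grammars}\label{sec:nce}

\begin{definition}[B-edNCE grammar \cite{ER}] \rm
An \emph{edNCE grammar} has an initial label $S\in\Sigma\setminus\Delta$ and
finitely many \emph{productions} $X\to(D,C)$. Here $X\in\Sigma\setminus\Delta$,
the \emph{body} $D$ is a graph, and $C$ is a set of \emph{connection instructions}
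$(\sigma,\beta/\gamma,x,d)$ with $\sigma\in\Sigma$, $\beta,\gamma\in\Gamma$, $x$ a
vertex of $D$ and $d\in\{in,out\}$. The grammar is \emph{boundary}, or
\emph{B-edNCE}, if no body has an edge between non-terminals and every instruction
has $\sigma\in\Delta$.
\end{definition}

A \emph{step} replaces an $X$-labelled vertex $v$ by a fresh copy of $D$. For each
instruction $(\sigma,\beta/\gamma,x,d)$ and each $\beta$-edge that has direction
$d$ at $v$ and joins $v$ to a $\sigma$-labelled vertex $w$, it adds a
$\gamma$-edge of the same direction between $x$ and $w$. A \emph{derivation} is a
sequence of steps from a single $S$-labelled vertex to a graph without
non-terminals. We disregard the names chosen for fresh vertices. Steps never
remove terminal vertices or edges between them.

The \emph{state} of a non-terminal vertex is its label together with the set of
triples (neighbour, edge label, direction) that describe its edges. What a step
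creates depends only on the production and the state of the replaced vertex. In a
boundary grammar non-terminals never become adjacent: by induction, each new edge
either lies in a body or ends at a terminal neighbour of the replaced vertex. So a
non-terminal keeps the same state from its creation until its replacement.

The nodes of the \emph{derivation tree} are the non-terminal vertices that occur
in the derivation, and the children of $v$ are those created when $v$ is replaced.
We identify a node with the step that replaces it. The \emph{height} of the
derivation is the largest number of nodes on a branch. Let $r$ be the largest
number of vertices in a body. A derivation of height at most $h$ has at most
$1+r+\dots+r^{h-1}$ steps, so all such derivations can be listed.

\begin{definition}[Loop] \rm
Let $v$ be a proper descendant of $u$ with the same label. The \emph{loop} $[u,v)$
consists of the steps that lie in the subtree rooted at $u$ but not in the subtree
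rooted at $v$.
\end{definition}

If $u_0,\dots,u_k$ have the same label and lie in this order on a branch, then the
$k$ loops $[u_{i-1},u_i)$ are disjoint. Also, whether a production applies to a
vertex depends only on its label. We may therefore \emph{repeat} a loop $[u,v)$,
as often as we like, by putting a copy of the subtree at $u$ in place of the
subtree at $v$.

\subsection{String graphs and matching}

The set $\Delta$ is the disjoint union of $\mathcal N$ and $\mathcal W$, the
labels of \emph{node-vertices} and \emph{wire-vertices}.

\begin{definition}[String graph] \rm
A \emph{string graph} is a graph without non-terminals in which no two
node-vertices are adjacent and each wire-vertex has at most one incoming and one
outgoing edge. Its \emph{boundary} is the set of wire-vertices that lack at least
one of these two edges.
\end{definition}

\begin{definition}[Wires and pieces] \rm
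A \emph{wire} of a graph is a connected component, possibly a single vertex, of
the subgraph induced by its wire-vertices. A wire that is a directed cycle is a
\emph{circle}. A wire that is a directed path is \emph{attached} if it is adjacent
to a vertex outside it, and \emph{bare} otherwise. A \emph{piece} is a node-vertex
or a wire.
\end{definition}

A \emph{merge} contracts an edge between two wire-vertices with the same label,
provided that no self-loop results. String graphs are \emph{wire-homeomorphic},
written $H\sim H'$, if they are related, up to isomorphism, by merges and their
inverses. This preserves the number of pieces. Merging as long as possible gives
the smallest graph in the class, so we decide $\sim$ by comparing fully merged
graphs.\footnote{The comparison ignores the label of an edge between equally
labelled wire-vertices, since merges and their inverses can change it.}

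\begin{definition}[Matching] \rm
For string graphs $K$ and $H$, a \emph{matching} of $K$ onto $H$ is an injective
label-preserving homomorphism $m:K\to\widetilde H$, where $\widetilde H\sim H$,
such that every edge with exactly one end in $m(K)$ has that end in the image of
the boundary of $K$.
\end{definition}

Any enumeration of matches needs the following test for a single graph, which is
implicit in~\cite{KZ}.

\begin{lemma}\label{lem:test} \rm
Given string graphs $K$ and $H$, one can decide whether $K$ has a matching
onto $H$.
\end{lemma}
\begin{proof}
Take a matching $m:K\to\widetilde H$ with $|\widetilde H|$ least. A merge outside
$m(K)$ would preserve the matching, so every mergeable edge meets a wire-vertex of
$m(K)$. There are at most $2|K|$ such edges, and every merge lowers their number.
The fully merged graph has at most $|H|$ vertices, so
$|\widetilde H|\le|H|+2|K|$. It suffices to try all graphs and maps within this
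bound. \qed
\end{proof}

\section{B-ESG grammars and their decision problems}\label{sec:besg}

Fix a set $\mathcal E\subset\Gamma$ of \emph{encoding labels}. An edge with such a
label abbreviates a fixed string graph.

\begin{definition}[Decoding system \cite{KZ}] \rm
A \emph{decoding system} has one rule for each
$(\alpha,N_1,N_2)\in\mathcal E\times\mathcal N\times\mathcal N$. The rule deletes
an $\alpha$-edge from an $N_1$-vertex to an $N_2$-vertex and glues in, along these
two vertices, a fixed connected string graph with empty boundary and no encoding
labels.
\end{definition}

A \emph{decoding} applies these rules until none is applicable. Each application
uses up an encoding edge, so a graph has finitely many decodings, and they differ
only in their order. Decoding keeps all vertices and leaves the edges at existing
wire-vertices unchanged.

\begin{definition}[B-ESG grammar \cite{KZ}] \rm
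A \emph{B-ESG grammar} $B=(G,T)$ consists of a B-edNCE grammar $G$ and a decoding
system $T$. Each production $X\to(D,C)$ of $G$ must satisfy the following, for all
$N\in\mathcal N$ and $W\in\mathcal W$.
\begin{enumerate}
\item[N1:] The edges of $D$ with encoding labels are exactly those between
  node-vertices.
\item[N2:] If $(N,\alpha/\beta,x,d)\in C$ and $x$ is a node-vertex, then
  $\beta\in\mathcal E$.
\item[W1:] No wire-vertex of $D$ has two incoming or two outgoing edges.
\item[W2:] If $(\sigma,\alpha/\beta,x,d)\in C$, then $x$ is not a wire-vertex.
\item[W3:] Given $\gamma$ and $d$, at most one instruction
  $(W,\gamma/\delta,x,d)$ lies in $C$, and it has $\delta\notin\mathcal E$.
\item[W4:] Suppose that a $Y$-labelled non-terminal $y$ of $D$ is joined to a
  $W$-vertex by a $\beta$-edge of direction $d$ at $y$, or that $C$ contains some
  $(W,\alpha/\beta,y,d)$. Then each production for $Y$ has some instruction
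  $(W,\beta/\gamma,z,d)$.
\end{enumerate}
A \emph{concrete derivation} $S\Longrightarrow^B_*K$ is a derivation in $G$
followed by a decoding with result $K$. The graphs $K$ so obtained form the
language $L(B)$.
\end{definition}

The steps and the height of a concrete derivation are those of its part in $G$,
and a step \emph{creates} the pieces of its copy of the body. Our algorithms
discard any result that is not a string graph. This never
happens~\cite[Theorem~1]{KZ}, but we do not need that fact. All we need to know
about wires is the following count.

\begin{lemma}\label{lem:count} \rm
Let $S\Longrightarrow^B_*K$ be a concrete derivation of a B-ESG grammar, and let
$H$ be a string graph.
\begin{enumerate}
\item[(a)] If $K\sim H$, at most $|H|$ steps create a terminal vertex.
\item[(b)] If $K$ has a matching onto $H$, at most $2|H|$ steps create a piece
  other than a bare wire.
\end{enumerate}
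\end{lemma}
\begin{proof}
By W2 no connection instruction joins two wire-vertices, and decoding leaves
existing wires alone. So the pieces created by the steps are distinct pieces of
$K$. A graph wire-homeomorphic to $H$ has at most $|H|$ pieces, which gives~(a).

For (b), note first that an attached wire stays attached. An edge between a
wire-vertex $w$ and a non-terminal $y$ arises in one of the two ways named in W4.
Replacing $y$ therefore gives $w$ a new neighbour, which by W2 is not a
wire-vertex. Now a matching $K\to\widetilde H$ sends the pieces of $K$ into pieces
of $\widetilde H$, with disjoint images. A node-vertex or a circle fills its
target. An attached wire is adjacent to a node-vertex, so it covers the first or
the last vertex of its target. Hence each of the at most $|H|$ pieces of
$\widetilde H$ receives at most two pieces other than bare wires. \qed
\end{proof}

We solve the first problem by cutting a loop out.

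\begin{problem}[Membership]
For a B-ESG grammar $B$ and a string graph $H$, decide whether $L(B)$ contains
some $K\sim H$, and if so produce a concrete derivation of such a $K$.
\end{problem}

\begin{theorem}\label{thm:member} \rm
There is an algorithm that solves the membership problem for all B-ESG grammars.
\end{theorem}
\begin{proof}
Suppose that some $K\sim H$ lies in $L(B)$, and take a concrete derivation of $K$
with as few steps as possible. By Lemma~\ref{lem:count}(a) its steps create at
most $r|H|$ terminal vertices. Non-terminals have only terminal neighbours, so at
most $c=|\Sigma|\cdot2^{2r|H||\Gamma|}$ different states occur.

We claim that a loop $[u,v)$ creates a terminal vertex whenever $u$ and $v$ have
the same state. If it does not, then it creates no edge between terminals either,
since every new edge has a new end. Omit the steps of the loop, and let $u$ stay
in place and play the part of $v$. By induction along the derivation, each
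remaining step finds its non-terminal in the same state as before, and so has the
same effect. This derives $K$ in fewer steps, a contradiction.

The loops between consecutive occurrences of a state on a branch are disjoint. By
the claim and Lemma~\ref{lem:count}(a), each state occurs at most $|H|+1$ times on
a branch, so the height is at most $c\,(|H|+1)$. The algorithm lists the concrete
derivations up to this height and looks for one whose result is wire-homeomorphic
to $H$. \qed
\end{proof}

For the second problem the grammar has to be restricted. Any number of bare wires
can be matched onto one wire, and one graph may have infinitely many derivations.

\begin{definition}[Match-exhaustive grammar \cite{KZ}] \rm
A B-ESG grammar is \emph{match-exhaustive} if
\begin{enumerate}
\item[(1)] each production with a bare wire in its body is used a bounded number
  of times, over all derivations;
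\item[(2)] no body has an isolated wire-vertex;
\item[(3)] no body is empty;
\item[(4)] no body consists of just one non-terminal.
\end{enumerate}
\end{definition}

In~\cite{KZ} a wire must have an edge, which by (2) makes no difference to this
definition. One could also count a wire adjacent only to non-terminals as bare.
That makes (1) a stronger assumption, so the theorem below covers both readings.

\begin{problem}[Match-enumeration]
For a B-ESG grammar $B$ and a string graph $H$, list every concrete derivation
$S\Longrightarrow^B_*K$ whose result $K$ has a matching onto $H$, and halt.
\end{problem}

This time we repeat the loop.

\begin{theorem}\label{thm:match} \rm
There is an algorithm that solves the match-enumeration problem for all
match-exhaustive B-ESG grammars. Every derivation in its output has height at most
$|\Sigma|\,(2|H|+1)$.
\end{theorem}
\begin{proof}
Every loop $[u,v)$ creates a piece. Indeed, by (4) the body used at $u$ has a
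vertex besides the non-terminal that leads to $v$. If this vertex is terminal we
are done. Otherwise its whole subtree lies in the loop, and a leaf of that subtree
creates a terminal vertex by~(3).

This piece is not a bare wire, since repeating the loop would then violate~(1).

Now consider a concrete derivation whose result has a matching onto $H$. The loops
between consecutive occurrences of a label on a branch are disjoint, so by
Lemma~\ref{lem:count}(b) each label occurs at most $2|H|+1$ times on a branch.
This is the stated bound. The algorithm lists the concrete derivations up to this
height and keeps those whose result passes the test of Lemma~\ref{lem:test}. \qed
\end{proof}

\section{Conclusion and future work}

Both decidability theorems of~\cite{KZ} follow from a count of pieces and a bound
on the height of derivation trees. The proof also shows which conditions matter.
Membership uses only the boundary condition and W2. Match-enumeration uses W1, W2,
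W4 and match-exhaustiveness, and its height bound does not depend on the constants
in condition~(1). Conditions N1, N2 and W3 are never used.

The algorithms are exhaustive searches, and we make no claim about their
efficiency. A practical version would use $H$ to guide the choice of productions.
It would also be interesting to extend the argument to the grammars
of~\cite{Thesis,Framework}. There a loop may lengthen existing wires without
creating a new piece, so Lemma~\ref{lem:count} would have to be replaced.

\end{document}
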